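\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}

\title{Which pair-of-pairs designs can matching on a discrete covariate produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design-based nested instrumental variable analysis groups participants into pairs of pairs. It assumes that, given the match, encouragement is randomized within pairs and the two pairs are allocated to sites with bias at most $\Gamma$. The match is built after the assignments are seen, so even a randomized experiment need not satisfy this assumption. We ask which matches can. Suppose that $n$ units are assigned independently and uniformly to the four arms, the covariate takes finitely many values, and a vanishing fraction of units is discarded. For every $\Gamma\in[1,\infty]$, one explicit family of inequalities characterizes the limiting within-stratum covariate distributions of algorithms that satisfy the assumption exactly. For $\Gamma=\infty$, it says that the joint distribution of the two covariates in a pair is a positive semidefinite matrix. If pairs are matched exactly, $\Gamma=1$ is attainable if and only if every nonconstant function of the covariate has between-pair correlation at least $1/2$. Nonnegative correlations are always compatible with $\Gamma=7+4\sqrt3$, and this constant is sharp. When inference also conditions on the arms of the discarded units, we find the smallest expected number of discards for each limiting distribution, with its exact constant, for $\Gamma=1$ and for pairing within one site. For caliper pairing with a convergent covariate distribution, the worst-case number is asymptotic to $(2n\vartheta^+/\pi)^{1/2}$, where $\vartheta^+$ is the Lov\'asz--Szegedy number of the caliper graph. This can be smaller than under any coarsened exact matching.
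\end{abstract}

\section{Introduction}

\subsection{Randomization inference after matching}

A matched study is usually analyzed as though the matched sets had been formed first and treatment had then been randomized within them. The true order is the reverse. Exchanging the treatments of two matched units might have led the algorithm to a different match. The distribution of treatment given the match therefore depends on the algorithm, a phenomenon that \citet{ph} call $Z$-dependence.

There is one classical way around the difficulty. If units are matched at random within classes that share a treatment probability, the usual reference distribution is correct \citep[Chapter 3]{rosenbaum}. In a randomized trial, the classes may be those of a coarsened covariate \citep{cem}. Beyond this case the known results are largely cautionary. \citet{pashley} show that the conditioning argument breaks down for approximate matching, even in a Bernoulli experiment. \citet{savje} and \citet{guo} show that bias and invalid tests can persist in large samples. \citet{py} keep the optimal propensity score match and change the reference distribution, and \citet{jin} studies when inexact matching supports inference without adjustment. These articles study particular matching procedures. We fix the reference distribution and let the algorithm vary.

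\subsection{Pairs of pairs: two levels of matching}

\citet{wang} introduced nested instrumental variables (IVs), in which a weaker encouragement $(0_a,1_a)$ and a stronger encouragement $(0_b,1_b)$ identify effects among always-compliers and switchers. We refer to $a$ and $b$ as sites. For design-based inference on these effects, \citet{chen} proposed the pair-of-pairs nested IV (PoP-NIV) design. A network flow algorithm forms strata that contain one encouraged--control pair from each site. Their tests are derived under a partly biased randomization scheme: given the match, a fair coin assigns encouragement within each pair, and a coin with odds between $1/\Gamma$ and $\Gamma$ allocates the two pairs to the sites.

This design raises a question that ordinary pairs do not. An investigator may want close matches within pairs and be content with loose matches between them. Can the two levels be chosen separately? If not, how much of $\Gamma$, which is meant to describe hidden site selection, does the match itself use up? We answer both questions in the most favorable case, in which sites and encouragements are truly randomized.

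\subsection{A characterization of attainable designs}

Our results concern a covariate with finitely many values and algorithms that discard a vanishing fraction of the units. We call the limiting joint distribution of the four covariates in a stratum the \emph{pattern} of the algorithm.

First, for every $\Gamma$ we give a necessary and sufficient condition for a pattern to be produced by an algorithm that satisfies the partly biased scheme exactly at every sample size. The algorithms we construct are randomized and need not match within any fixed classes.

Second, we translate the condition into statements about correlations. The two levels of matching cannot be chosen separately. For instance, exact pairs joined without regard to an $m$-valued, uniformly distributed covariate require a value of $\Gamma$ that tends to $7+4\sqrt3\approx13.9$ as $m$ grows, although there is no hidden bias.

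Third, for $\Gamma=1$ and for pairing within one site, we find the least expected number of discarded units needed for each pattern, conditioning on their arms as \citet{py} do. Optimizing over patterns that obey a caliper leads to the theta function of \citet{lovasz}, in the form due to \citet{szegedy}. To our knowledge, the characterization and the constants are new even for ordinary pairs.

Two ideas in the construction have precedents. Conditioning on a randomized function of the assignment appears in \citet{basse}. Inequalities between moment generating functions yield exact comparisons of large convolution powers in \citet{aubrun} and \citet{mu}. Here the comparison must hold between probability mass functions, from the center of the distribution to its extreme points.

Sections \ref{sec:design} and \ref{sec:notation} set up the problem. Section \ref{sec:attain} characterizes attainable patterns, Section \ref{sec:discard} counts discarded units, and Section \ref{sec:discussion} discusses the scope of the results. Supplemental Material A contains the proofs.

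\section{Study design}\label{sec:design}

\subsection{The experiment}

There are $n$ units. Unit $u$ has a fixed covariate $x_u\in\X$ and is assigned an arm $Z_u\in\A=\{1_a,0_a,1_b,0_b\}$. Let $n_x$ be the number of units at level $x$.

\begin{assumption}[Discrete covariate]\label{as:cov}
The set $\X$ is finite and fixed, with $|\X|\ge2$, and $n_x/n\to\mu_x>0$ for every $x\in\X$.
\end{assumption}

\begin{assumption}[Randomized arms]\label{as:rand}
$Z_1,\dots,Z_n$ are independent and uniform on $\A$.
\end{assumption}

Let $\Omega_1$ be the set of four orderings of $\A$ that put $\{1_a,0_a\}$ in the first two positions. Let $\Omega_2$ be the set of four that put $\{1_b,0_b\}$ there. A \emph{matching algorithm} may use the covariates, the arms and independent random numbers. It returns a list of $I$ disjoint ordered quadruples of units, with the arms $\boldsymbol Z_i$ of quadruple $i$ lying in $\Omega_1\cup\Omega_2$. The remaining $U=n-4I$ units are discarded.

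We write $\M$ for the list of quadruples together with the arms of the discarded units. The algorithm chooses which pair of a stratum to list first, and this order is part of $\M$.

\subsection{Exact algorithms}

For $p\in[0,1]$, let $P_p$ give mass $p/4$ to each element of $\Omega_1$ and mass $(1-p)/4$ to each element of $\Omega_2$.

\begin{definition}[$\Gamma$-exact algorithm]\label{def:exact}
Let $\Gamma\in[1,\infty]$. An algorithm is $\Gamma$-exact if, given $\M$, the vectors $\boldsymbol Z_1,\dots,\boldsymbol Z_I$ are independent and $\boldsymbol Z_i\sim P_{p_i}$, where $p_i$ may depend on $\M$ and
\[
\frac1{1+\Gamma}\le p_i\le\frac{\Gamma}{1+\Gamma}.
\]
For $\Gamma=\infty$, every $p_i\in[0,1]$ is allowed.
\end{definition}

The case $\Gamma=1$ is the randomization assumption of \citet{chen}, and $\Gamma>1$ is their partly biased scheme. They do not explicitly condition on the arms of the discarded units. Remark \ref{rem:weak} shows that this makes no difference in Section \ref{sec:attain}.

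\section{Notation and matching patterns}\label{sec:notation}

A stratum can be relabeled in eight ways, by exchanging units within pairs and by exchanging the pairs. Let $\hat\nu$ be the empirical distribution of the covariate vectors $y_i\in\X^4$ of the $I$ strata, averaged over these relabelings. It is defined arbitrarily if $I=0$.

\begin{definition}[Attainable pattern]
A \emph{pattern} is a distribution $\nu$ on $\X^4$ that is invariant under the eight relabelings and has one-dimensional margins $\mu$. A sequence of algorithms \emph{attains} $\nu$ if $U/n\to0$ and $\hat\nu\to\nu$ in probability. The pattern is \emph{$\Gamma$-attainable} if some sequence of $\Gamma$-exact algorithms attains it.
\end{definition}

For $(X_1,X_2,X_3,X_4)\sim\nu$, define the within-pair and between-pair matrices
\[
W_{xx'}=\Pr(X_1=x,X_2=x'),\qquad B_{xx'}=\Pr(X_1=x,X_3=x'),
\]
and let $D_\mu=\mathrm{diag}(\mu)$. All three matrices are symmetric with row sums $\mu$. We write $\succeq$ for the positive semidefinite order. Finally, put
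\[
c_\Gamma=\frac{4\Gamma}{(1+\Gamma)^2},\qquad c_\infty=0 .
\]

\section{Attainable patterns}\label{sec:attain}

\subsection{A necessary and sufficient condition}

A \emph{weight} is an array $w_x(z)>0$, $x\in\X$, $z\in\A$, whose average over $z$ equals one for each $x$. It is the likelihood ratio of a covariate-dependent assignment rule to the uniform rule. For $y\in\X^4$, let
\[
F_j(y)=\frac14\sum_{\omega\in\Omega_j}\ \prod_{\ell=1}^4 w_{y_\ell}(\omega_\ell),\qquad j=1,2 .
\]

\begin{theorem}[Characterization]\label{thm:main}
Suppose Assumptions \ref{as:cov} and \ref{as:rand} hold, and let $\Gamma\in[1,\infty]$. A pattern $\nu$ is $\Gamma$-attainable if and only if
\begin{equation}\label{eq:crit}
\E_\nu\log\Big\{F_1F_2+\frac{c_\Gamma}{4}(F_1-F_2)^2\Big\}\le0\quad\text{for every weight }w .
\end{equation}
In that case, $\nu$ is attained by $\Gamma$-exact algorithms with $\E U=O(\sqrt n)$.
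\end{theorem}

For $\Gamma=1$, the condition has a direct reading. Imagine forming many quadruples with pattern $\nu$ before any assignment is made. Then \eqref{eq:crit} says that no rule assigning units independently on the basis of their covariates is more likely than the uniform rule to turn every quadruple into a valid stratum.

\begin{remark}\label{rem:weak}
The proof of necessity uses only the conditional law of the matched units' arms. It remains valid if the arms of the discarded units are left out of $\M$, or if $\M$ carries further information. In the construction all $p_i$ equal one constant, so it also remains valid when the discarded arms are left out.
\end{remark}

\subsection{Within-pair and between-pair correlation}

\begin{theorem}[Matrix conditions]\label{thm:matrix}
Suppose Assumptions \ref{as:cov} and \ref{as:rand} hold.
\begin{enumerate}
\item[(a)] A pattern is $\infty$-attainable if and only if $W\succeq0$.
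\item[(b)] Every $\Gamma$-attainable pattern satisfies $W\succeq0$ and $c_\Gamma(D_\mu+W-2B)\preceq D_\mu$. In particular, $\Gamma=1$ requires $0\preceq W\preceq2B$.
\end{enumerate}
\end{theorem}

Thus, under the randomization assumption, the between-pair correlation of any function of the covariate must be at least half of its within-pair correlation. Improving the match within pairs tightens the requirement between pairs.

\subsection{Exactly matched pairs}

Suppose now that $W=D_\mu$, so that $B$ determines the pattern. Let $\beta$ be the largest number with $B\succeq\beta D_\mu$. Equivalently, $\beta$ is the smallest correlation between $t(X_1)$ and $t(X_3)$ over nonconstant functions $t$. Define
\[
h(\Gamma)=\sup_{s>0}\frac{\log\{1+4c_\Gamma s(1+s)\}}{\log(1+s)} .
\]

\begin{theorem}[Exact pairs]\label{thm:exactpairs}
Suppose Assumptions \ref{as:cov} and \ref{as:rand} hold, $W=D_\mu$, and $1\le\Gamma<\infty$.
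\begin{enumerate}
\item[(a)] If $\Gamma\le3$, the pattern is $\Gamma$-attainable if and only if
\[
\beta\ge1-\frac{(1+\Gamma)^2}{8\Gamma}.
\]
The upper limit $3$ cannot be raised.
\item[(b)] For any $\Gamma$, the pattern is $\Gamma$-attainable if $(1-\beta)h(\Gamma)\le2$.
\item[(c)] Let $\beta\in[0,1)$ satisfy $(1-\beta)h(\Gamma)>2$. If $\mu$ is uniform on $m$ levels and $m$ is large enough, the pattern with $B=\beta D_\mu+(1-\beta)\mu\mu^\top$ is not $\Gamma$-attainable.
\item[(d)] $h(\Gamma)\le2$ if and only if $\Gamma\ge7+4\sqrt3$.
\end{enumerate}
\end{theorem}

By part (a), a $1$-exact algorithm can join its pairs without regard to the covariate in half of the strata, provided the other half are matched exactly. It cannot do so in a larger fraction. Moderate values of $\Gamma$ help little: the least permitted correlation is $1/2$ at $\Gamma=1$, $7/16$ at $\Gamma=2$, and $1/3$ at $\Gamma=3$.

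\begin{corollary}[Bias created by the match]\label{cor:gamma}
Under Assumptions \ref{as:cov} and \ref{as:rand}, every pattern with $W=D_\mu$ and $B\succeq0$ is attainable at $\Gamma=7+4\sqrt3$. Let $\Gamma_m$ be the least $\Gamma$ at which the pattern $W=D_\mu$, $B=\mu\mu^\top$ is attainable, for $\mu$ uniform on $m\ge2$ levels. Then
\[
3+2\sqrt2\le\Gamma_m\le7+4\sqrt3,\qquad\lim_{m\to\infty}\Gamma_m=7+4\sqrt3 .
\]
\end{corollary}

\begin{remark}
The obstruction lies in the joint law across strata. Each stratum on its own may be perfectly symmetric. However, independent site coins move two identical units at a time. If the two pairs differ too often, these coins generate more covariate imbalance between sites than the original experiment had. A biased coin has smaller variance, which is why a larger $\Gamma$ helps.
\end{remark}

\section{The number of discarded units}\label{sec:discard}

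\subsection{The exact constant for each pattern}

We also consider the pairs at a single site. There are then two arms, assigned to $n$ units by independent fair coins. A \emph{pairing algorithm} returns disjoint ordered pairs with opposite arms. It is \emph{exact} if the assignments within pairs are independent fair coins, given the pairs and the arms of the $U$ discarded units. A pattern is now a symmetric matrix $K$ with nonnegative entries and row sums $\mu$, and attainment is defined as before.

This setting needs no model for site selection. Under the partly biased scheme, the encouragement coins remain fair given the site labels. The pairs at each site therefore form an exact pairing, whatever the value of $\Gamma$.

\begin{theorem}[Least number of discards]\label{thm:price}
Suppose Assumption \ref{as:cov} holds. In each case below, every sequence of exact algorithms attaining the pattern has $\liminf\E U/\sqrt n\ge C$, and some such sequence has $\E U/\sqrt n\to C$.
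\begin{enumerate}
\item[(a)] Under Assumption \ref{as:rand}, for $1$-exact algorithms and a $1$-attainable pattern,
\[
C=\sum_x\E\max\big\{\sigma_x\xi_0+\tau_x|\xi_1|,\ -\sigma_x\xi_0+\tau_x|\xi_2|\big\}.
\]
Here $\sigma_x=(2B_{xx}-W_{xx})^{1/2}$, $\tau_x=(2W_{xx})^{1/2}$, and $\xi_0,\xi_1,\xi_2$ are independent standard normal variables.
\item[(b)] At a single site, $K$ is attainable by exact pairing algorithms if and only if $K\succeq0$, and then
\[
C=\sqrt{2/\pi}\,\sum_x\sqrt{K_{xx}} .
\]
\end{enumerate}
\end{theorem}

\subsection{Calipers and the theta function}

A caliper defines a graph $\G$ on $\X$. Call two levels \emph{compatible} if they are equal or adjacent. Consider sequences of exact pairing algorithms that pair only compatible levels and attain some pattern. Let $C(\mu,\G)$ be the least value of $\liminf\E U/\sqrt n$ among them.

Szegedy's version $\vartheta^+(\G)$ of the Lov\'asz number is the least $t$ for which there are unit vectors $e$ and $(e_x)_{x\in\X}$ with
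\begin{equation}\label{eq:theta}
\langle e,e_x\rangle\ge t^{-1/2},\qquad \langle e_x,e_{x'}\rangle\ge0,\qquad \langle e_x,e_{x'}\rangle=0\ \text{ for incompatible }x,x'.
\end{equation}
It is the value of a semidefinite program.

\begin{theorem}[Optimal caliper pairing]\label{thm:theta}
At a single site and under Assumption \ref{as:cov},
\[
C(\mu,\G)=\sqrt{2/\pi}\,\min_K\sum_x\sqrt{K_{xx}},
\]
where $K$ ranges over positive semidefinite patterns that vanish at incompatible levels. Moreover,
\[
\sup_\mu C(\mu,\G)=\sqrt{2\vartheta^+(\G)/\pi}.
\]
\end{theorem}

\begin{remark}[Coarsening is not optimal]\label{rem:cem}
Take five equally frequent levels arranged in a cycle, such as five periods of the year, and let neighboring levels be compatible. With $A$ the adjacency matrix, Lov\'asz's representation of the pentagon gives
\[
K=5^{-3/2}\Big(\mathrm{Id}+\frac{\sqrt5-1}{2}A\Big).
\]
The rows of $K$ sum to $1/5$. Also $K\succeq0$, because the least eigenvalue of $A$ is $-(1+\sqrt5)/2$. For $r$ such covariates, jointly uniform and with a caliper on each, the pattern $K^{\otimes r}$ has $C=\sqrt{2/\pi}\,5^{r/4}$.

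Now divide the units, without looking at their arms, into classes of mutually compatible units, and pair within classes. A class has at most $\{(2/5)^r+o(1)\}n$ units. A class of size $k$ loses at least $\E|S_k|$ units on average, where $S_k$ is a sum of $k$ random signs. The ratio $\E|S_k|/k$ is nonincreasing by Jensen's inequality, and it is asymptotic to $\{2/(\pi k)\}^{1/2}$. Hence
\[
\liminf\E U/\sqrt n\ge\sqrt{2/\pi}\,(5/2)^{r/2}.
\]
Every coarsened exact matching that obeys the caliper thus discards more, by a factor of at least $(5/4)^{r/4}$.
\end{remark}

\section{Summary and discussion}\label{sec:discussion}

The assignment model of a PoP-NIV design is a requirement on the matching algorithm as well as on the study. For a discrete covariate in a uniformly randomized experiment, Theorem \ref{thm:main} describes every pattern that meets it while discarding a vanishing fraction of units. The requirement excludes some natural matches, such as tight pairs joined loosely. It also admits pairings that lose fewer units than any coarsening.

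Failure of exactness does not by itself make a particular test anticonservative, and we claim no such consequence for the tests of \citet{chen}. It means that their validity would need an argument other than the stated assignment model.

The results have three main limits. We have not treated unequal arm probabilities, a number of covariate levels that grows with $n$, or matches that discard a positive fraction of units. The lower bounds in Section \ref{sec:discard} condition on the arms of the discarded units and concern algorithms with a nonrandom limiting pattern; smaller constants may be possible without these two requirements. Finally, the construction samples from a distribution on tables of counts, which becomes expensive when there are many levels. We offer it as a proof of what can be attained and report no implementation.

\begin{thebibliography}{99}
\bibitem[Aubrun and Nechita(2009)]{aubrun} Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45:611--625.
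\bibitem[Basse et~al.(2019)]{basse} Basse, G., Feller, A., and Toulis, P. (2019). Randomization tests of causal effects under interference. \emph{Biometrika}, 106:487--494.
\bibitem[Chen et~al.(2025)]{chen} Chen, Z., Li, X., Harhay, M. O., and Zhang, B. (2025). Design-based nested instrumental variable analysis. arXiv preprint.
\bibitem[Guo and Rothenh\"ausler(2023)]{guo} Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of inexact matching in observational studies. \emph{Biometrika}, 110:631--644.
\bibitem[Iacus et~al.(2012)]{cem} Iacus, S. M., King, G., and Porro, G. (2012). Causal inference without balance checking: coarsened exact matching. \emph{Political Analysis}, 20:1--24.
\bibitem[Jin(2026)]{jin} Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.
\bibitem[Lov\'asz(1979)]{lovasz} Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory}, 25:1--7.
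\bibitem[Mu et~al.(2021)]{mu} Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 89:475--506.
\bibitem[Pashley et~al.(2021)]{pashley} Pashley, N. E., Basse, G. W., and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. arXiv:2008.01029.
\bibitem[Pimentel and Huang(2023)]{ph} Pimentel, S. D. and Huang, Y. (2023). Covariate-adaptive randomization inference in matched designs. arXiv:2207.05019.
\bibitem[Pimentel and Yu(2024)]{py} Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.
\bibitem[Rosenbaum(2002)]{rosenbaum} Rosenbaum, P. R. (2002). \emph{Observational Studies}, 2nd edition. Springer.
\bibitem[S\"avje(2022)]{savje} S\"avje, F. (2022). On the inconsistency of matching without replacement. \emph{Biometrika}, 109:551--558.
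\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536.
\bibitem[Sinkhorn(1964)]{sinkhorn} Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35:876--879.
\bibitem[Szegedy(1994)]{szegedy} Szegedy, M. (1994). A note on the $\vartheta$ number of Lov\'asz and the generalized Delsarte bound. In \emph{Proc. 35th IEEE FOCS}, 36--39.
\bibitem[Wang et~al.(2024)]{wang} Wang, R., Zhao, Y.-Q., Dukes, O., and Zhang, B. (2024). Nested instrumental variables analysis: switcher average treatment effect, identification, efficient estimation and generalizability. arXiv:2405.07102.
\end{thebibliography}

\section*{Supplemental Material A: Proofs}

\subsection*{A.1 Notation and lemmas}

To treat pairs and quadruples together, let $\A$ be any set of $q\ge2$ arms, assigned independently and uniformly. Assumption \ref{as:cov} is in force throughout.

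A \emph{table} is a real array $T=(T_{xz})$ indexed by $\X\times\A$, and $|T|$ is its Euclidean norm. Write $T^\circ$ for $T$ minus its row means. It lies in the space $\mathcal H$ of tables with zero row sums, which has dimension $d=|\X|(q-1)$. Put
\[
f(T)=\sum_{x,z}\Big(T_{xz}-\min_{z'}T_{xz'}\Big)=q\sum_x\max_z(-T^\circ_{xz}).
\]
This function is nonnegative, Lipschitz and positively homogeneous. Let $N$ be the table that counts units by level and arm. Then $N^\circ/\sqrt n$ converges in law to $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite on $\mathcal H$.

Fix a law $P$ on the orderings $\omega$ of $\A$, and a law $\nu$ on $\X^q$ with one-dimensional margins $\mu$. Let $V_y$ be the count table of one stratum with levels $y$ and arms $\omega\sim P$, and set
\[
L=q^{-1}\sum_y\nu_y\,\mathrm{Cov}(V_y).
\]

\begin{lemma}[Construction]\label{lem:construct}
Suppose that, for every weight $w$,
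\begin{equation}\label{eq:hyp}
\sum_y\nu_y\log\E_P\prod_{\ell=1}^qw_{y_\ell}(\omega_\ell)\le0 .
\end{equation}
Then $L\preceq\Sigma$, and there are algorithms forming strata of size $q$ with the following properties.
\begin{enumerate}
\item[(i)] For every $n$, given $\M$, the strata have independent arm vectors with law $P$.
\item[(ii)] The covariate vector of each stratum is constant or lies in the support of $\nu$, and the empirical law of these vectors converges in probability to $\nu$.
\item[(iii)] $\limsup\E U/\sqrt n\le\E f(G)$, where $G\sim\mathcal N(0,\Sigma-L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We generate the match first and the arms afterwards, in such a way that the arms are exactly independent and uniform. The algorithm then samples the match from its conditional law given the arms.

\paragraph{Step 1: Consequences of the hypothesis.}
For $\theta\in\mathcal H$, let $\lambda(\theta_x)=\log(q^{-1}\sum_ze^{\theta_{xz}})$, which is nonnegative by Jensen's inequality. Taking $w_x(z)=\exp\{\theta_{xz}-\lambda(\theta_x)\}$ in \eqref{eq:hyp} gives
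\[
\sum_y\nu_y\log\E e^{\langle\theta,V_y\rangle}\le q\sum_x\mu_x\lambda(\theta_x).
\]
Equality holds at $\theta=0$. Comparing gradients there gives $\sum_y\nu_y\E V_y^\circ=0$, and comparing Hessians gives $L\preceq\Sigma$. Thus the nonnegative functions $\Lambda_y(\theta)=\log\E\exp\langle\theta,V_y-\E V_y\rangle$ satisfy
\begin{equation}\label{eq:mgf}
\sum_y\nu_y\Lambda_y(\theta)\le q\sum_x\mu_x\lambda(\theta_x),\qquad\theta\in\mathcal H .
\end{equation}

\paragraph{Step 2: A proposal for the count table.}
Fix $\eta\in(0,1)$. For each $y$, take $\lfloor(1-\eta)n\nu_y/q\rfloor$ independent copies of $V_y$, and let $Y$ be the sum of all these tables. Its row sums are nonrandom. Moreover $\E Y^\circ=O(1)$, and $Y^\circ/\sqrt n$ converges in law to $\mathcal N(0,(1-\eta)L)$. The number of units at level $x$ that remain is $r_x=\{\eta\mu_x+o(1)\}n$.

Let $G_\eta\sim\mathcal N(0,\Sigma-(1-\eta)L)$. Its covariance is at least $\eta\Sigma$, so it has a density $\phi_\eta$ on $\mathcal H$. Choose $b$ such that $\rho=\Pr(|G_\eta|\le b)>1-\eta$. Independently of $Y$, draw an integer table $R$ with row sums $r_x$, with probability proportional to
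\[
\phi_\eta(R^\circ/\sqrt n)\,\mathbf 1\{|R^\circ|\le b\sqrt n\}.
\]
For large $n$ all entries of $R$ are nonnegative. After centering, the integer tables with given row sums form a translate of a fixed lattice in $\mathcal H$. Let $v$ be the covolume of that lattice. By Riemann sums, the normalizing constant is $\{1+o(1)\}\rho\,n^{d/2}/v$. Likewise, $R^\circ/\sqrt n$ converges in law to $G_\eta$ conditioned on $|G_\eta|\le b$.

We claim that, for all large $n$,
\begin{equation}\label{eq:dom}
(1-\eta)\Pr(Y+R=k)\le\Pr(N=k)\quad\text{for every table }k .
\end{equation}
Only nonnegative integer tables with row sums $n_x$ need be considered. Write $\xi=k^\circ/\sqrt n$. Below, $C_1,C_2,\dots$ are positive constants that do not depend on $n$ or $k$.

\paragraph{Step 3: Central tables.}
Fix $a<\infty$, and let $\phi$ be the density of $\mathcal N(0,\Sigma)$ on $\mathcal H$. Uniformly over $|\xi|\le a$,
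\[
\Pr(Y+R=k)\le\frac{\{1+o(1)\}v}{\rho\,n^{d/2}}\,\E\phi_\eta(\xi-Y^\circ/\sqrt n)=\frac{\{1+o(1)\}v}{\rho\,n^{d/2}}\,\phi(\xi).
\]
The last step uses the weak convergence of $Y^\circ/\sqrt n$ and the fact that $\phi_\eta$ is bounded and Lipschitz. The multinomial local limit theorem gives $\Pr(N=k)=\{1+o(1)\}v\,n^{-d/2}\phi(\xi)$, uniformly on the same set. Since $\rho>1-\eta$, inequality \eqref{eq:dom} holds there for large $n$.

\paragraph{Step 4: All other tables.}
Let $\bar p$ be the uniform law on $\A$. Put $p_x=k_x/n_x$ and $\delta_x=p_x-\bar p$. Let $J=\sum_xn_x\KL(p_x\|\bar p)$, where $\KL$ is the Kullback--Leibler divergence. Stirling's bounds give $n_x!\ge\sqrt{n_x}(n_x/e)^{n_x}$, and $j!\le e\sqrt{n_x}(j/e)^j$ for $0\le j\le n_x$. Therefore
\begin{equation}\label{eq:stirling}
\Pr(N=k)\ge C_1^{-1}n^{-d/2}e^{-J}.
\end{equation}

Set $\epsilon=\eta/(32q)$ and $p'_x=(1-\epsilon)p_x+\epsilon\bar p$. Let $\theta$ be the table $(\log p'_{xz})$ minus its row means. Direct calculation gives
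\[
\lambda(\theta_x)=\KL(\bar p\|p'_x),\qquad
\langle\theta_x,\delta_x\rangle=\KL(p_x\|\bar p)-\KL(p_x\|p'_x)+\lambda(\theta_x).
\]
Pinsker's inequality, the bound of $\KL$ by the chi-square divergence, and $p'_{xz}\ge\epsilon/q$ yield
\[
\lambda(\theta_x)\ge|\delta_x|^2/8,\qquad\KL(p_x\|p'_x)\le q\epsilon|\delta_x|^2,\qquad|\theta_x|\le(q/\epsilon)|\delta_x| .
\]
In particular, $\sqrt n\,|\theta|\le C_2|\xi|$.

For large $n$, we have $(1-\eta)n\mu_x\le(1-\eta/2)n_x$ for every $x$. By \eqref{eq:mgf} and the nonnegativity of $\Lambda_y$ and $\lambda$,
\[
\log\E e^{\langle\theta,Y^\circ\rangle}\le C_3|\theta|+(1-\eta/2)\sum_xn_x\lambda(\theta_x).
\]
The event $Y+R=k$ requires $|Y^\circ-k^\circ|\le b\sqrt n$, and every atom of $R$ has mass at most $C_4n^{-d/2}$. Markov's inequality now gives
\begin{align*}
\Pr(Y+R=k)&\le C_4n^{-d/2}\exp\big\{-\langle\theta,k^\circ\rangle+b\sqrt n\,|\theta|\big\}\,\E e^{\langle\theta,Y^\circ\rangle}\\
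&\le C_4n^{-d/2}\exp\Big\{-J+\Big(q\epsilon-\frac\eta{16}\Big)\sum_xn_x|\delta_x|^2+C_5|\xi|\Big\}.
\end{align*}
Here $q\epsilon-\eta/16=-\eta/32$ and $\sum_xn_x|\delta_x|^2\ge|\xi|^2$. Dividing by \eqref{eq:stirling},
\[
\frac{\Pr(Y+R=k)}{\Pr(N=k)}\le C_1C_4\exp\big\{-\eta|\xi|^2/32+C_5|\xi|\big\}.
\]
The right side is at most one when $|\xi|$ exceeds a constant $a$. Applying Step 3 with this $a$ proves \eqref{eq:dom}.

\paragraph{Step 5: The algorithm.}
Generate a layout of empty positions, each marked with a level, as follows.
\begin{itemize}
\item With probability $1-\eta$, lay out the strata counted in $Y$ and draw the reserve table $R$ of Step 2.
\item With probability $\eta$, lay out none of those strata and draw the reserve table $R$ from
\[
\eta^{-1}\{\Pr(N=k)-(1-\eta)\Pr(Y+R=k)\},
\]
where $Y+R$ refers to Step 2. This is a probability mass function by \eqref{eq:dom}.
\end{itemize}
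In either case, turn row $x$ of the reserve into $\min_zR_{xz}$ strata with constant level $x$. Add $R_{xz}-\min_{z'}R_{xz'}$ discarded positions with level $x$ and arm $z$. There are now $n_x$ positions at level $x$. Fill them with the units of that level in uniformly random order, which defines $\M$. Finally, draw the arms of all strata independently from $P$.

The resulting count table has exactly the law of $N$. The law of the arms is also invariant under permutations of units within levels. These two facts determine that law, so the arms are independent and uniform. Define the algorithm to sample $\M$ from its conditional law given the arms. It reproduces the joint law just constructed, and so satisfies (i) and the support statement in (ii).

In both branches $U=f(R)$. In the first branch $U=O(\sqrt n)$, and the empirical law of the covariate vectors is within $\eta+o(1)$ of $\nu$ in total variation. In the second branch $R$ is the whole count table. By the Cauchy--Schwarz inequality, that branch contributes at most $\{\eta\,\E f(N)^2\}^{1/2}\le C_6\sqrt{\eta n}$ to $\E U$, with $C_6$ independent of $\eta$. Since $(1-\eta)/\rho<1$,
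\[
\limsup_n\E U/\sqrt n\le\E f(G_\eta)+C_6\sqrt\eta .
\]
As $\eta\to0$, the right side tends to $\E f(G)$. Letting $\eta=\eta_n$ decrease to zero slowly enough proves (ii) and (iii). For the finitely many $n$ not covered, draw the reserve from the law of $N$ and lay out no other strata.
\end{proof}

\begin{lemma}[A matrix test for $\log\cosh$]\label{lem:cosh}
Let $\psi=\log\cosh$ and $c>0$. Let $(X,X')$ have a symmetric joint law $K$ with margins $\mu$. Then
\[
c\,\E\psi(t_X-t_{X'})\le\E\psi(t_X)\quad\text{for all }t\in\mathbb R^{\X}
\]
if and only if $2c(D_\mu-K)\preceq D_\mu$.
\end{lemma}

\begin{proof}
Necessity follows from a second-order expansion at $t=0$. For sufficiency we use a Hilbert space embedding in the manner of \citet{schoenberg}. With $a_j=(j-\frac12)\pi$,
\[
\cosh t=\prod_{j\ge1}(1+t^2/a_j^2),\qquad
\log(1+t^2/a_j^2)=2\int_0^\infty(1-\cos st)\,e^{-a_js}\,\frac{ds}{s}.
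\]
Summing over $j$ gives
\[
\psi(t)=\int_0^\infty\frac{|e^{\mathrm ist}-1|^2}{2s\sinh(\pi s/2)}\,ds .
\]
Let $v_x$ be the function $s\mapsto e^{\mathrm ist_x}-1$ in the corresponding $L^2$ space, viewed as a real Hilbert space. Then $\psi(t_x)=\|v_x\|^2$ and $\psi(t_x-t_{x'})=\|v_x-v_{x'}\|^2$. Hence
\[
\E\psi(t_X)-c\,\E\psi(t_X-t_{X'})=\sum_{x,x'}\{D_\mu-2c(D_\mu-K)\}_{xx'}\langle v_x,v_{x'}\rangle .
\]
Under the matrix condition, this is the trace of a product of two positive semidefinite matrices, and so is nonnegative.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $H=F_1F_2+c_\Gamma(F_1-F_2)^2/4$. Exchanging units within a pair leaves $F_1$ and $F_2$ unchanged, and exchanging the pairs interchanges them. So $H$ is invariant under relabeling. We use the identity
\begin{equation}\label{eq:factor}
\{pF_1+(1-p)F_2\}\{(1-p)F_1+pF_2\}=F_1F_2+p(1-p)(F_1-F_2)^2 .
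\end{equation}

\paragraph{Necessity.}
Fix a weight $w$, and let $w_*$ be its smallest entry. By Assumption \ref{as:rand}, $\E\prod_uw_{x_u}(Z_u)=1$. Conditioning on $\M$ gives
\[
\E\Big[w_*^U\prod_{i=1}^I\{p_iF_1(y_i)+(1-p_i)F_2(y_i)\}\Big]\le1 .
\]
Interchanging the two sites in $w$ gives the same bound with $F_1$ and $F_2$ interchanged. Apply the Cauchy--Schwarz inequality to these two bounds. By \eqref{eq:factor} and $p_i(1-p_i)\ge c_\Gamma/4$,
\[
\E\exp\Big\{U\log w_*+\frac I2\,\E_{\hat\nu}\log H\Big\}\le1 .
\]
If the algorithms attain $\nu$, the exponent divided by $n$ converges in probability to $\E_\nu\log H/8$. A positive limit would make the expectation diverge. Hence \eqref{eq:crit} holds.

\paragraph{Sufficiency.}
Let $p=\Gamma/(1+\Gamma)$, with $p=1$ if $\Gamma=\infty$. By \eqref{eq:factor} and the invariance of $\nu$ under exchanging the pairs,
\[
\E_\nu\log\{pF_1+(1-p)F_2\}=\tfrac12\E_\nu\log H\le0 .
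\]
This is \eqref{eq:hyp} with $q=4$ and $P=P_p$. Lemma \ref{lem:construct} supplies $\Gamma$-exact algorithms that attain $\nu$ with $\E U=O(\sqrt n)$.
\end{proof}

\subsection*{A.3 Proof of Theorem \ref{thm:matrix}}

\begin{proof}
(a) Every weight can be written as
\[
w_x(1_g)=\frac{m^g_xe^{t^g_x}}{\cosh t^g_x},\qquad w_x(0_g)=\frac{m^g_xe^{-t^g_x}}{\cosh t^g_x},\qquad g\in\{a,b\},
\]
with $m_x^g>0$ and $m^a_x+m^b_x=2$. A pair with levels $x,x'$ at site $g$ contributes to $F_1$ or $F_2$ the factor
\[
m^g_xm^g_{x'}\,\frac{\cosh(t^g_x-t^g_{x'})}{\cosh t^g_x\,\cosh t^g_{x'}} .
\]
Therefore
\[
\tfrac12\E_\nu\log(F_1F_2)=2\E\log(m^a_{X_1}m^b_{X_1})+\sum_g\big\{\E\psi(t^g_{X_1}-t^g_{X_2})-2\E\psi(t^g_{X_1})\big\}.
\]
The first term is nonpositive, and it vanishes when all $m^g_x=1$. So \eqref{eq:crit} with $\Gamma=\infty$ holds if and only if $\E\psi(t_{X_1}-t_{X_2})\le2\E\psi(t_{X_1})$ for all $t$. By Lemma \ref{lem:cosh} with $c=1/2$, this is equivalent to $W\succeq0$.

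(b) A $\Gamma$-exact algorithm is $\infty$-exact, so $W\succeq0$. Next take the weights
\begin{equation}\label{eq:siteweight}
w_x(1_a)=w_x(0_a)=\frac{e^{t_x}}{\cosh t_x},\qquad w_x(1_b)=w_x(0_b)=\frac{e^{-t_x}}{\cosh t_x}.
\end{equation}
For these, \eqref{eq:crit} reads
\begin{equation}\label{eq:site}
\E\log\big\{1+c_\Gamma\sinh^2(t_{X_1}+t_{X_2}-t_{X_3}-t_{X_4})\big\}\le8\,\E\psi(t_{X_1}).
\end{equation}
Expand to second order at $t=0$ and use
\begin{equation}\label{eq:second}
\E(t_{X_1}+t_{X_2}-t_{X_3}-t_{X_4})^2=4\,t^\top(D_\mu+W-2B)\,t .
\end{equation}
This gives $c_\Gamma(D_\mu+W-2B)\preceq D_\mu$.
\end{proof}

\subsection*{A.4 Proofs of Theorem \ref{thm:exactpairs} and Corollary \ref{cor:gamma}}

\begin{proof}[Proof of Theorem \ref{thm:exactpairs}]
When $W=D_\mu$, the pattern is supported on vectors $(x,x,x',x')$. At such a vector,
\[
F_1=w_x(1_a)w_x(0_a)w_{x'}(1_b)w_{x'}(0_b),
\]
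and $F_2$ is the same with the sites interchanged. Replacing the two weights at each site by their average cannot decrease $F_1$ or $F_2$. By \eqref{eq:factor}, it cannot decrease $H$. It is therefore enough to check weights of the form \eqref{eq:siteweight}.

Put $k=4c_\Gamma$ and $S=\sinh^2(t_{X_1}-t_{X_3})$. By \eqref{eq:site}, the pattern is $\Gamma$-attainable if and only if
\begin{equation}\label{eq:reduced}
\E\log(1+kS+kS^2)\le8\,\E\psi(t_{X_1})\quad\text{for all }t .
\end{equation}
Note that $\log(1+S)=2\psi(t_{X_1}-t_{X_3})$. We prove part (a) last.

(b) The left side of \eqref{eq:reduced} is at most $2h(\Gamma)\E\psi(t_{X_1}-t_{X_3})$. If $(1-\beta)h(\Gamma)\le2$, then $\{h(\Gamma)/2\}(D_\mu-B)\preceq D_\mu$. Lemma \ref{lem:cosh} with $c=h(\Gamma)/4$ gives \eqref{eq:reduced}.

(c) Let $t$ vanish except at one level, where $\sinh^2t_x=s$. Exactly one of $X_1,X_3$ is at that level with probability $2(1-\beta)m^{-1}(1-m^{-1})$. So \eqref{eq:reduced} requires
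\[
(1-\beta)(1-m^{-1})\log(1+ks+ks^2)\le2\log(1+s)\quad\text{for all }s>0 .
\]
That is, it requires $(1-\beta)(1-m^{-1})h(\Gamma)\le2$, which fails for large $m$.

(d) The inequality $1+ks+ks^2\le(1+s)^2$ holds for all $s>0$ if and only if $k\le1$. For $\Gamma\ge1$, this is equivalent to $\Gamma\ge7+4\sqrt3$.

(a) The stated condition is $(1-\beta)k\le2$. It is necessary by Theorem \ref{thm:matrix}(b). If $\Gamma\le3$, then $k\ge3$, and Taylor's theorem gives
\[
(1+s)^k\ge1+ks+\tfrac12k(k-1)s^2\ge1+ks+ks^2 .
\]
Thus $h(\Gamma)\le k$, and sufficiency follows from (b).

Now let $3<\Gamma\le3+2\sqrt2$, so that $2\le k<3$. Then $1+ks+ks^2>(1+s)^k$ for small $s>0$, and hence $h(\Gamma)>k$. The value $\beta=1-2/k\in[0,1)$ satisfies the condition in (a) with equality. Yet (c) gives a pattern with this $\beta$ that is not $\Gamma$-attainable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gamma}]
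The first statement and the upper bound follow from parts (b) and (d) of Theorem \ref{thm:exactpairs}. The least value $\Gamma_m$ exists because the left side of \eqref{eq:crit} is continuous and nonincreasing in $\Gamma$. For $B=\mu\mu^\top$ we have $\beta=0$, so Theorem \ref{thm:matrix}(b) requires $c_\Gamma\le1/2$, that is, $\Gamma\ge3+2\sqrt2$. Parts (c) and (d) exclude each $\Gamma<7+4\sqrt3$ once $m$ is large.
\end{proof}

\subsection*{A.5 Proof of Theorem \ref{thm:price}}

\begin{proof}
Let $P$ be uniform on the eight valid orderings in case (a), and on the two orderings in case (b).

\paragraph{Step 1: Attainable patterns at one site.}
With two arms, every weight has the form $e^{\pm t_x}/\cosh t_x$. Condition \eqref{eq:hyp} becomes $\E_K\psi(t_X-t_{X'})\le2\E\psi(t_X)$ for all $t$. By Lemma \ref{lem:cosh}, this is equivalent to $K\succeq0$. It is sufficient by Lemma \ref{lem:construct}.

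For necessity, put $F(y)=\E_P\{w_{y_1}(\omega_1)w_{y_2}(\omega_2)\}$. As in Section A.2,
\[
\E\exp\big\{U\log w_*+I\,\E_{\hat\nu}\log F\big\}\le1 .
\]
The exponent divided by $n$ converges in probability to $\E_K\log F/2$, which must be nonpositive.

\paragraph{Step 2: The lower bound.}
Consider any sequence of exact algorithms attaining the pattern. Write $N=Y+T$, where $Y$ now counts all matched units and $T$ counts the discarded units. The table $T$ is a function of $\M$. Given $\M$, the table $Y^\circ$ is a sum of independent, bounded, mean-zero tables $V_{y_i}^\circ$. Their laws are invariant under relabeling. Hence, for $\theta\in\mathcal H$,
\[
\E\big[e^{\mathrm i\langle\theta,Y^\circ\rangle/\sqrt n}\mid\M\big]
=\prod_{i=1}^I\Big\{1-\frac{\theta^\top\mathrm{Cov}(V_{y_i})\theta}{2n}+O(n^{-3/2})\Big\}\longrightarrow e^{-\theta^\top L\theta/2}
\]
in probability. The left side is bounded by one in modulus, so
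\[
\E e^{\mathrm i\langle\theta,N^\circ\rangle/\sqrt n}=e^{-\theta^\top L\theta/2}\,\E e^{\mathrm i\langle\theta,T^\circ\rangle/\sqrt n}+o(1).
\]
It follows that $T^\circ/\sqrt n$ converges in law to $G\sim\mathcal N(0,\Sigma-L)$. Since $T$ has nonnegative entries, $U\ge f(T)$. The portmanteau theorem gives $\liminf\E U/\sqrt n\ge\E f(G)$. Lemma \ref{lem:construct} attains this bound. By the symmetry of $G$,
\[
C=\E f(G)=q\sum_x\E\max_zG_{xz}.
\]

\paragraph{Step 3: The constants.}
In case (b), the vector of differences between the two columns has covariance $D_\mu$ under $\Sigma$ and $D_\mu-K$ under $L$. For $G$ it therefore has covariance $K$. Since $2\max_zG_{xz}$ is the absolute value of its $x$th entry, $C=\sqrt{2/\pi}\sum_x\sqrt{K_{xx}}$.

In case (a), define the contrasts
\[
\alpha^g_x=G_{x,1_g}-G_{x,0_g},\qquad\gamma_x=G_{x,1_a}+G_{x,0_a}-G_{x,1_b}-G_{x,0_b}.
\]
Both $\Sigma$ and $L$ are invariant under exchanging the two arms of one site. So the Gaussian vectors $\alpha^a$, $\alpha^b$ and $\gamma$ are independent.

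The contrast defining $\alpha^g$ has covariance $D_\mu/2$ under $\Sigma$ and $(D_\mu-W)/2$ under $L$. The contrast defining $\gamma$ has covariance $D_\mu$ under $\Sigma$ and, by \eqref{eq:second}, $D_\mu+W-2B$ under $L$. Thus $\mathrm{Cov}(\alpha^g)=W/2$ and $\mathrm{Cov}(\gamma)=2B-W$. The formula follows from
\[
4\max_zG_{xz}=\max\{\gamma_x+2|\alpha^a_x|,\ -\gamma_x+2|\alpha^b_x|\}.\qedhere
\]
\end{proof}

\subsection*{A.6 Proof of Theorem \ref{thm:theta}}

\begin{proof}
A pattern attained under the caliper vanishes at incompatible levels. Conversely, by Lemma \ref{lem:construct}(ii), the optimal algorithms for such a pattern always obey the caliper. The first formula therefore follows from Theorem \ref{thm:price}(b). The minimum exists because the feasible set is compact and contains $D_\mu$.

Let $\mathcal Q$ be the compact convex set of positive semidefinite matrices with unit diagonal, nonnegative entries, and zeros at incompatible levels. These are the Gram matrices of the systems $(e_x)$ in \eqref{eq:theta}.

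\paragraph{Upper bound.}
Take vectors that are optimal in \eqref{eq:theta}, with Gram matrix $Q$. We rescale $Q$ to have row sums $\mu$, as in \citet{sinkhorn}. For positive vectors $s$ we have $s^\top Qs\ge|s|^2$. Hence $s^\top Qs/2-\sum_x\mu_x\log s_x$ attains its minimum in the open positive orthant. At the minimizer, $s_x(Qs)_x=\mu_x$. Thus $K_{xx'}=s_xQ_{xx'}s_{x'}$ is feasible, and $\sqrt{K_{xx}}=s_x$. Moreover,
\[
1=\Big|\sum_xs_xe_x\Big|\ge\sum_xs_x\langle e,e_x\rangle\ge\vartheta^+(\G)^{-1/2}\sum_xs_x .
\]
So $C(\mu,\G)\le\{2\vartheta^+(\G)/\pi\}^{1/2}$ for every $\mu$.

\paragraph{Lower bound.}
Let $K$ be feasible, and put $s_x=\sqrt{K_{xx}}$. Each $s_x$ is positive, since $K\succeq0$ and its row sums are positive. The matrix $Q_{xx'}=K_{xx'}/(s_xs_{x'})$ belongs to $\mathcal Q$. Let $a_x=\mu_x/s_x$. Using $\mathbf 1^\top K\mathbf 1=1$ and the Cauchy--Schwarz inequality twice,
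\[
\mu^\top Q\mu=a^\top Ka\ge(a^\top K\mathbf 1)^2=\Big(\sum_x\frac{\mu_x^2}{s_x}\Big)^2\ge\Big(\sum_xs_x\Big)^{-2}.
\]
Therefore $(\sum_xs_x)^2\ge1/g(\mu)$, where $g(\mu)=\max_{Q\in\mathcal Q}\mu^\top Q\mu$.

The function $\mu^\top Q\mu$ is convex in $\mu$ and linear in $Q$. The minimax theorem on the closed simplex gives
\[
\min_\mu g(\mu)=\max_{Q\in\mathcal Q}\min_\mu\mu^\top Q\mu .
\]
For fixed $Q$, the inner minimum is the squared distance from the origin to the convex hull of the $e_x$. That distance is positive, and it equals $\max_{|e|=1}\min_x\langle e,e_x\rangle$. Hence $\min_\mu g(\mu)=1/\vartheta^+(\G)$. Since $g$ is continuous, strictly positive vectors $\mu$ approach this minimum. Thus $\sup_\mu C(\mu,\G)\ge\{2\vartheta^+(\G)/\pi\}^{1/2}$.
\end{proof}

\end{document}
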